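# The Cost of Symmetry and Consistency for Approximators of AFT

Claude

*Autonomous unpublished manuscript*

**Abstract.** Approximation fixpoint theory (AFT) comes in three versions, based on symmetric approximators, on consistent approximators, and on the general approximators that Liu and You introduced for hybrid MKNF knowledge bases. In this paper, we compare what they can express at a given cost over finite sets of atoms, taking the meaning of an approximator to be its poset of consistent stable fixpoints. We first show that the alternating fixpoint operator for hybrid MKNF simulates every approximator of each kind, up to isomorphism of this poset and with quadratic overhead in circuit size. We then give knowledge bases of length $O(n)$ whose posets can be expressed by consistent approximators, but only with at least $2^{n-1}$ atoms. Our main result concerns the two classical versions. In the worst case, replacing a consistent approximator by a symmetric one costs the same, up to a polynomial, as monotone propositional interpolation, even if new atoms and arbitrary isomorphisms are allowed. So does preserving its stable fixpoints by a general approximator on the same atoms. When the size $s$ is measured by monotone circuits, both costs are unconditionally at least $2^{s^{1/6-o(1)}}$, and the first bound applies to normal logic programs and argumentation frameworks. For unrestricted circuits, both costs are superpolynomial unless all disjoint NP pairs are separable by circuits of polynomial size.

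**Keywords:** Approximation Fixpoint Theory, Hybrid MKNF Knowledge Bases, Partial Stable Models, Succinctness, Interpolation, Inconsistencies

## 1 Introduction

AFT derives the semantics of a nonmonotonic theory from a single operator, called an *approximator*, which revises pairs of lower and upper bounds in a lattice (Denecker et al. 2000). The consistent stable fixpoints of an approximator form a poset under precision. Its least element gives the well-founded semantics, its exact elements give the stable semantics, and the whole poset gives the partial stable semantics. The method covers default and autoepistemic logic (Denecker et al. 2003), logic programs with aggregates (Pelov et al. 2007), and argumentation (Strass 2013).

There are three notions of approximator. The first works on all pairs, including inconsistent ones, and is *symmetric*: one function computes both bounds. The second works on *consistent* pairs only and may compute the two bounds by different means (Denecker et al. 2004). The third is due to Liu and You (2022), who showed that the alternating fixpoint operator of Knorr et al. (2011) for hybrid MKNF knowledge bases (Motik and Rosati 2010) is an approximator, once symmetry is dropped and consistent pairs may be sent to inconsistent ones. We call their approximators *general*.

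The choice among these notions is usually treated as a matter of convenience. A symmetric approximator restricts to a consistent one with the same consistent stable fixpoints, and Liu and You regard their own generalization as mild. They do point out an anomaly: when a consistent approximator is extended to all pairs, some of its stable fixpoints may be lost. They call an approximator *strong* if this does not happen, and they verify this property, under a satisfiability condition, for each of their two operators.

This leaves three questions. Is the generalization needed, or can a change of encoding bring it back into classical AFT? Can symmetry be assumed without loss? Can the anomaly always be repaired? Since approximators are meant to be computed, for instance as propagators in a solver, we ask each question with the size of the resulting approximator taken into account.

We answer all three for finite sets of atoms. We begin with a converse to the result of Liu and You: up to isomorphism, every approximator of any of the three kinds has the same consistent stable fixpoints as the alternating fixpoint operator of a knowledge base of quadratic length (Theorem 2). This operator cannot be brought back into classical AFT. Some of its posets are not expressible there at all, and others require exponentially many atoms, whatever computing power the approximator has (Theorems 3 and 4).

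The other two questions are of a different nature. Every consistent approximator has a symmetric, and hence strong, extension on the same atoms, so any obstacle must be computational. We identify it as *monotone interpolation*. The worst-case cost of imposing symmetry and that of repairing the anomaly are both polynomially equivalent to the worst-case size of interpolants (Theorem 5). The reason is that the inconsistent stable fixpoints of a symmetric approximator carry information that can be hard to compute. The order among the consistent ones can force them to distinguish graphs with large cliques from graphs with small chromatic number.

For monotone circuits this gives unconditional exponential lower bounds (Theorem 6). In particular, there is a small consistent approximator whose stable fixpoints are ordered like the partial stable models of some normal logic program, but only of exponentially long ones. The translation is not assumed to be modular, computable, or vocabulary preserving. For unrestricted circuits, the costs are superpolynomial unless all disjoint NP pairs have small separating circuits (Theorem 7).

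Section 2 fixes notation. Section 3 proves universality, and Section 4 compares general approximators with classical ones. Section 5 relates symmetry and the anomaly to interpolation, and Section 6 derives the lower bounds. Section 7 discusses related work and the scope of the results.

## 2 Preliminaries

Let $\langle L,\le\rangle$ be a complete lattice. The *precision order* on $L^2$ is given by $(u,v)\le_p(u',v')$ iff $u\le u'$ and $v'\le v$. It makes $L^2$ a complete lattice, whose join we write as $\sqcup$. A pair $(u,v)$ is *consistent* if $u\le v$ and *exact* if $u=v$. The set $L^c$ of consistent pairs is closed downwards.

The *reflection* of $x=(u,v)$ is $x^*=(v,u)$. Reflection reverses $\le_p$, and $x$ is consistent iff $x\le_p x^*$.

### 2.1 Three versions of approximation fixpoint theory

A *general approximator* is a $\le_p$-monotone operator $A$ on $L^2$ such that $A(u,u)$ is exact whenever it is consistent. Put
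$$C_1(v)=\mathit{lfp}(A(\cdot,v)_1),\qquad C_2(u)=\mathit{lfp}(A(u,\cdot)_2),\qquad St_A(u,v)=(C_1(v),C_2(u)),$$
where both least fixpoints are taken in $L$. The maps $C_1,C_2$ are antitone, so $St_A$ is $\le_p$-monotone. Its fixpoints are the *stable fixpoints* of $A$. We write $\mathcal S(A)$ for the poset of the consistent ones under $\le_p$.

A general approximator is *symmetric* if $A(x^*)=A(x)^*$ for all $x$. In that case $C_1=C_2$, so the reflection of a stable fixpoint is a stable fixpoint.

A *consistent approximator* is a $\le_p$-monotone operator $A$ on $L^c$ that maps exact pairs to exact pairs. A pair $(u,v)\in L^c$ is *reliable* if $(u,v)\le_pA(u,v)$. For such a pair, $A(\cdot,v)_1$ and $A(u,\cdot)_2$ are operators on $[\bot,v]$ and $[u,\top]$, with least fixpoints $D_1(v)$ and $D_2(u)$. A reliable pair is *prudent* if $u\le D_1(v)$, and it is a *stable fixpoint* if $(u,v)=(D_1(v),D_2(u))$. Again $\mathcal S(A)$ denotes the poset of stable fixpoints.

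**Theorem 1** (Denecker et al. 2004, Theorems 3.11 and 4.2).

(i) The prudent pairs of a consistent approximator form a chain-complete poset, on which $(u,v)\mapsto(D_1(v),D_2(u))$ is a well-defined, increasing and monotone operator.

(ii) The restriction $A^c$ of a symmetric approximator $A$ to $L^c$ is a consistent approximator, and $\mathcal S(A^c)=\mathcal S(A)$.

We say that a general approximator $B$ *preserves* a consistent approximator $A$ over the same lattice if $\mathcal S(A)\subseteq\mathcal S(B)$. Every extension of $A$ that is strong in the sense of Liu and You preserves $A$. Preservation asks for less, since $B$ need not extend $A$.

### 2.2 Logic programs and hybrid MKNF knowledge bases

Unless stated otherwise, $L=2^\Sigma$ for a finite nonempty set $\Sigma$ of atoms. In a pair $(T,P)$, the atoms in $T$ are *true* and those outside $P$ are *false*.

A normal program $\Pi$ has the symmetric approximator $\Theta_\Pi$ given by
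$$\Theta_\Pi(T,P)_1=\{hd(r)\mid r\in\Pi,\ bd^+(r)\subseteq T,\ bd^-(r)\cap P=\emptyset\}.$$
The elements of $\mathcal S(\Theta_\Pi)$ are its partial stable models (Fitting 2002; Denecker et al. 2000). The complete extensions of an argumentation framework, ordered by inclusion, correspond to the partial stable models of a program of linear length (Wu et al. 2009).

We need only propositional hybrid MKNF knowledge bases $\mathcal K=(\mathcal O,\Pi)$. We omit the modal operator $\mathbf K$, so that $\Pi$ is a normal program, and $\Sigma$ is the set of atoms in $\Pi$. The ontology $\mathcal O$ may contain further atoms. The alternating fixpoint operator is the general approximator
$$\Phi_{\mathcal K}(T,P)_1=\{a\in\Sigma\mid\mathcal O\cup T\models a\}\cup\Theta_\Pi(T,P)_1,$$
$$\Phi_{\mathcal K}(T,P)_2=\{a\in\Sigma\mid\mathcal O\cup P\models a\}\cup\{a\in\Theta_\Pi(T,P)_2\mid\mathcal O\cup T\not\models\neg a\}.$$

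Call a general approximator *acyclic* if $\Sigma$ can be ordered so that membership of $a$ in $A(T,P)_1$ depends on $T$ only through atoms before $a$, and membership in $A(T,P)_2$ depends on $P$ only through atoms before $a$. By induction along the order, each projection operator then has only one fixpoint. Hence $\mathcal S(A)$ consists of all consistent fixpoints of $A$. So does $\mathcal S(A^c)$, if $A^c$ is a consistent approximator.

### 2.3 The size of an approximator

We encode $(T,P)$ by the bits $a^+=[a\in T]$ and $a^-=[a\notin P]$ for $a\in\Sigma$. Then $\le_p$ is the bitwise order. Circuits have binary gates $\wedge,\vee$, negation gates, and constants. A circuit without negation gates is *monotone*.

**Definition 1.** The *size* of an approximator is $|\Sigma|$ plus the least number of gates in a circuit that computes it on its domain. Its *monotone size* is defined in the same way with monotone circuits.

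Both measures are finite, as approximators are $\le_p$-monotone. Monotone size describes approximators given by inference rules that derive truth and falsity from known truth and falsity. For example, $\Theta_\Pi$ has monotone size linear in the length of $\Pi$. Size allows arbitrary algorithms: a family of approximators computable in polynomial time has polynomial size.

**Lemma 2.1.** If $A$ is a general approximator of (monotone) size $s$, then $St_A$ has a (monotone) circuit with $O(s^2)$ gates. The part computing $C_1$ reads only the bits $a^-$, and the part computing $C_2$ reads only the bits $a^+$.

*Proof.* For $C_1$, keep the input bits $a^-$, set all bits $a^+$ to 0, and update the latter through $|\Sigma|$ copies of the circuit for $A$. For $C_2$, keep the bits $a^+$, set all bits $a^-$ to 1, and update the latter in the same way. ∎

## 3 The Alternating Fixpoint Operator Is Universal

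In this section, we show that $\Phi_{\mathcal K}$ can simulate any approximator. We first describe stable fixpoints as the fixpoints of one monotone map on all pairs. For consistent approximators this takes an argument, because their stable revision is only partially defined.

**Lemma 3.1.** Let $A$ be a general or consistent approximator of size $s$. There is a $\le_p$-monotone operator $F$ on $L^2$, computed with $O(s^2)$ gates, whose consistent fixpoints are exactly the elements of $\mathcal S(A)$.

*Proof.* If $A$ is general, take $F=St_A$.

Let $A$ be consistent. Given $P$, put $T_0=\emptyset$ and $T_{i+1}=A(T_i,P)_1$ for as long as $T_i\subseteq P$. This sequence is increasing. Call $P$ *good* if the sequence stays inside $P$, and let $c(P)$ be its limit. For any $T$, let $d(T)$ be the least fixpoint of $Q\mapsto T\cup A(T,Q)_2$ on $[T,\Sigma]$. Define
$$F(T,P)=\begin{cases}(c(P),\,d(c(P)))&\text{if $P$ is good,}\\(\Sigma,\emptyset)&\text{otherwise.}\end{cases}$$
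Computing $F$ takes $O(|\Sigma|)$ evaluations of $A$ and set operations.

The operator $F$ ignores its first argument, and $(\Sigma,\emptyset)$ is the greatest pair. So for monotonicity it suffices to consider $P\subseteq P'$ with $P$ good. By induction, the sequence for $P'$ stays below the sequence $T_i$ for $P$. Thus $P'$ is good and $c(P')\subseteq c(P)$.

Put $Q=d(c(P'))$. We claim that $T_i\subseteq Q$ for all $i$. If this holds for $i$, then $I=T_i\cup c(P')$ lies in both $[T_i,P]$ and $[c(P'),Q]$, and therefore
$$T_{i+1}=A(T_i,P)_1\subseteq A(I,I)_1=A(I,I)_2\subseteq A(c(P'),Q)_2\subseteq Q.$$
Hence $c(P)\subseteq Q$, and $A(c(P),Q)_2\subseteq A(c(P'),Q)_2\subseteq Q$. It follows that $d(c(P))\subseteq Q$, as required.

If $(T,P)$ is a consistent fixpoint of $F$, then $P$ is good and $T=c(P)=A(T,P)_1$. The same holds if $(T,P)\in\mathcal S(A)$. In either case, for all $Q\supseteq T$,
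$$T=A(T,P)_1\subseteq A(T,T)_1=A(T,T)_2\subseteq A(T,Q)_2.$$
So $d(T)$ is the least fixpoint of $A(T,\cdot)_2$ on $[T,\Sigma]$, and the two conditions on $(T,P)$ coincide. ∎

Next we express the fixpoints of a monotone map, subject to a constraint, by a knowledge base.

**Lemma 3.2.** Let $W$ be a finite set, and let $F:2^W\to2^W$ and $h:2^W\to\{0,1\}$ be monotone functions computed together by a circuit with $r$ gates. There is a knowledge base $\mathcal K=(\mathcal O,\Pi)$ of length $O(|W|+r)$ such that
$$\mathcal S(\Phi_{\mathcal K})\cong\langle\{S\subseteq W\mid F(S)=S,\ h(S)=0\},\subseteq\rangle.$$
The entailment tests in $\Phi_{\mathcal K}$ reduce to evaluating the circuit, and $\Phi_{\mathcal K}$ has size $O(|W|+r)$. If the circuit is monotone, we can take $\mathcal O=\{\neg f\}$ for an atom $f$.

*Proof.* Let $\Pi$ consist of
$$x\leftarrow\mathbf{not}\,\bar x.\qquad \bar x\leftarrow\mathbf{not}\,\bar x,\mathbf{not}\,g_x.\quad(x\in W)\qquad\qquad f\leftarrow g,\mathbf{not}\,f.$$
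Let $\mathcal O$ contain $\neg f$ and a definition of each gate by a fresh atom, with the atoms of $W$ as inputs. Let it also state that output $x$ of $F$ implies $g_x$, and that the output of $h$ implies $g$.

For $S\subseteq W$, let $G(S)$ consist of the atoms $g_x$ with $x\in F(S)$, together with $g$ if $h(S)=1$. Take $J\subseteq\Sigma\setminus\{f\}$ and restrict the models of $\mathcal O\cup J$ to $\Sigma$. As $F$ and $h$ are monotone, the least restriction is $J\cup G(J\cap W)$ and the greatest is $\Sigma\setminus\{f\}$. So the entailed atoms are those in $J\cup G(J\cap W)$, and the only refuted atom is $f$. If $f\in J$, then $\mathcal O\cup J$ is unsatisfiable. This proves the claims about entailment and size.

Let $(T,P)\in\mathcal S(\Phi_{\mathcal K})$. The rule for $f$ is always blocked in the second component, so $f\notin P$ and hence $f\notin T$. No $\bar x$ belongs to $T$, since deriving it requires $\bar x\notin P$. Put $S=\{x\in W\mid\bar x\notin P\}$. From $T=C_1(P)$ and $f\notin T$ we get $h(S)=0$ and $T=S\cup G(S)$. Then
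$$P=C_2(T)=W\cup G(W)\cup\{\bar x\mid x\notin F(S)\},$$
and comparing this with the definition of $S$ gives $F(S)=S$.

Conversely, let $F(S)=S$ and $h(S)=0$, and put
$$T_S=S\cup G(S),\qquad P_S=W\cup G(W)\cup\{\bar x\mid x\notin S\}.$$
Then $T_S\subseteq P_S$ and $C_2(T_S)=P_S$. In computing $C_1(P_S)$, the rule for $\bar x$ is blocked by $\bar x$ if $x\notin S$, and by $g_x$ if $x\in S$. The rule for $f$ does not fire because $h(S)=0$. Hence $C_1(P_S)=T_S$. The bijection $S\mapsto(T_S,P_S)$ preserves and reflects the order.

If the circuit is monotone, move it from $\mathcal O$ into $\Pi$. A gate $e=e_1\wedge e_2$ becomes the rule $e\leftarrow e_1,e_2$, a gate $e=e_1\vee e_2$ becomes two rules, a constant 1 becomes a fact, and the output implications become rules. The same computation applies, with the gates that have value 1 on $S$ added to $G(S)$. ∎

**Theorem 2.** Let $A$ be a symmetric, consistent, or general approximator of size $s$. There is a hybrid MKNF knowledge base $\mathcal K=(\mathcal O,\Pi)$ of length $O(s^2)$ such that $\mathcal S(\Phi_{\mathcal K})\cong\mathcal S(A)$ and $\Phi_{\mathcal K}$ has size $O(s^2)$. If $A$ is general and has monotone size $s$, we can take $\mathcal O=\{\neg f\}$.

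*Proof.* Apply Lemma 3.2 to the set $W$ of all bits $a^+,a^-$, the operator $F$ of Lemma 3.1, and $h=\bigvee_a(a^+\wedge a^-)$. For the last claim, use Lemma 2.1. ∎

So the theory of Liu and You contains consistent AFT at polynomial cost in size, provided that we may change the atoms. Normal programs play the corresponding role for symmetric AFT.

**Proposition 1.** For every symmetric approximator $A$ of monotone size $s$, there is a normal program $\Pi$ of length $O(s^2)$ with $\mathcal S(\Theta_\Pi)\cong\mathcal S(A)$.

*Proof.* Write the monotone circuit for $C_1$ from Lemma 2.1 as positive rules. Give the input node $a^-$ a rule with body $\mathbf{not}\,a$, and derive each $a\in\Sigma$ from its output node. Let $E(P)$ consist of $C_1(P)$ and the nodes with value 1 on $P$. The stable fixpoints of $\Theta_\Pi$ are the pairs $(E(P),E(T))$ where $(T,P)$ is a stable fixpoint of $A$. Since $E$ is antitone, this correspondence preserves order and consistency. Restriction to $\Sigma$ shows that it also reflects them. ∎

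## 4 The Cost of Consistency

We now ask which posets can be expressed in classical AFT, and with how many atoms.

**Definition 2.** Two elements of a poset are *compatible* if they have a common upper bound in it. A poset is *coherent* if every set of pairwise compatible elements, including the empty set, has a least upper bound.

The next lemma is the counterpart for stable fixpoints of a known property of monotone maps on coherent posets (Visser 1989). Its first part expresses compatibility by reflection, and we use it again in Section 5.

**Lemma 4.1.** Let $A$ be a consistent or symmetric approximator over any complete lattice. Two elements $x,y$ are compatible in $\mathcal S(A)$ iff $x\le_py^*$. Moreover, $\mathcal S(A)$ is coherent.

*Proof.* By Theorem 1(ii), we may assume that $A$ is consistent. If $z\in\mathcal S(A)$ is above $x$ and $y$, then $x\le_pz\le_pz^*\le_py^*$.

It remains to find a least upper bound for any $E\subseteq\mathcal S(A)$ such that $x\le_py^*$ for all $x,y\in E$. The condition says that every first component in $E$ is below every second component. So $(u_0,v_0)=\bigsqcup E$ is consistent. It is reliable, because $x=A(x)\le_pA(u_0,v_0)$ for all $x\in E$.

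Put $w=D_1(v_0)$. For $(u,v)\in E$ we have $w\le v_0\le v$ and $A(w,v)_1\le A(w,v_0)_1=w$, so $u=D_1(v)\le w$. Thus $u_0\le w$, and $(u_0,v_0)$ is prudent. By Theorem 1(i), iterating stable revision from this pair reaches the least stable fixpoint above it. ∎

**Example 1.** In Lemma 3.2, let $W=\{a,b,c\}$, let $F$ be the identity, and let $h=a\wedge b\wedge c$. Then $\mathcal S(\Phi_{\mathcal K})$ is isomorphic to the poset of proper subsets of $W$. The three singletons are pairwise compatible but have no common upper bound.

**Conclusion:** Some posets of the form $\mathcal S(\Phi_{\mathcal K})$ cannot be obtained from any consistent or symmetric approximator.

If size is ignored, coherence is the only restriction on finite posets.

**Theorem 3.** For a finite poset $D$, the following are equivalent.

(i) $D$ is coherent.

(ii) $D\cong\mathcal S(\Theta_\Pi)$ for a normal program $\Pi$, which can be taken of length $O(|D|^3)$.

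(iii) $D\cong\mathcal S(A)$ for a symmetric approximator $A$.

(iv) $D\cong\mathcal S(A)$ for a consistent approximator $A$.

*Proof.* By Theorem 1(ii) and Lemma 4.1, only (i) ⇒ (ii) needs proof. Let $0$ be the least element of $D$. The program has the fact $g_0$ and, for each $d\in D$, the rules
$$d\leftarrow\mathbf{not}\,\bar d,\mathbf{not}\,c_1,\dots,\mathbf{not}\,c_k.\qquad\bar d\leftarrow\mathbf{not}\,\bar d,\mathbf{not}\,g_d.\qquad g_d\leftarrow e,e'.$$
Here $c_1,\dots,c_k$ are the elements incompatible with $d$, and $e,e'$ range over the compatible pairs with $d\le e\vee e'$. As $\Theta_\Pi$ is acyclic, it suffices to determine its consistent fixpoints.

In such a fixpoint, $\bar d$ is never true, and it is false iff $g_d$ is true. Let $I$ be the set of true elements of $D$. An element of $D$ is false iff it is incompatible with a member of $I$. So the members of $I$ are pairwise compatible. Moreover, $I$ determines all truth values, and a larger $I$ gives a more precise pair.

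We have $0\in I$. Let $e,e'\in I$ and $d\le e\vee e'$. Then $g_d$ is true. By coherence, any element incompatible with $d$ is incompatible with $e$ or with $e'$, and so is false. Hence $d\in I$. It follows that $I=\{d\mid d\le x\}$ for some $x\in D$.

Conversely, given $x$, make $d$ true if $d\le x$, false if $d$ is incompatible with $x$, and undefined otherwise. Give $g_d$ and $\bar d$ the values forced by their rules. Then $g_d$ is true iff $d\le x$. The body of the rule for $d$ is therefore true iff $d\le x$, and it is false iff $d$ is incompatible with $x$. So we have a consistent fixpoint. ∎

Even for coherent posets, the restriction to classical AFT has an exponential cost.

**Theorem 4.** For each $n\ge1$ there is a knowledge base $\mathcal K_n=(\{\neg f\},\Pi_n)$ of length $O(n)$ with the following properties.

(i) $\mathcal S(\Phi_{\mathcal K_n})\cong\mathcal S(\Theta_\Pi)$ for a normal program $\Pi$ of length $2^{O(n)}$.

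(ii) If $B$ is a consistent or symmetric approximator over any complete lattice $L$ and $\mathcal S(B)\cong\mathcal S(\Phi_{\mathcal K_n})$, then $L$ has a chain with more than $2^{n-1}$ elements. In particular, if $L=2^\Sigma$ then $|\Sigma|\ge2^{n-1}$.

*Proof.* Let $W$ consist of atoms $x_{i,j}$ and $y_{i,j}$ for $1\le i\le n$ and $j\in\{0,1\}$. The map $F$ keeps the $x$-atoms of $S$ if $S$ contains $x_{i,0}$ or $x_{i,1}$ for every $i$, and deletes them all otherwise. It treats the $y$-atoms likewise. Let
$$h=\bigvee_i(x_{i,0}\wedge x_{i,1})\ \vee\ \bigvee_i(y_{i,0}\wedge y_{i,1})\ \vee\ \bigwedge_i\bigvee_j(x_{i,j}\wedge y_{i,j}).$$
These functions have monotone circuits with $O(n)$ gates. Let $\mathcal K_n$ be given by Lemma 3.2.

For $\alpha\in\{0,1\}^n$, put $X_\alpha=\{x_{i,\alpha_i}\mid i\le n\}$, and define $Y_\alpha$ likewise. The fixpoints of $F$ with $h=0$ are $\emptyset$, the sets $X_\alpha$ and $Y_\beta$, and the unions $X_\alpha\cup Y_\beta$ with $\alpha\ne\beta$. The union of a pairwise compatible family is again of this form. So the poset is coherent, and Theorem 3 gives (i).

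For (ii), let $a_\alpha,b_\beta\in\mathcal S(B)$ correspond to $X_\alpha,Y_\beta$. By Lemma 4.1, $a_\alpha\le_pb_\beta^*$ iff $\alpha\ne\beta$. Starting from $(\bot,\top)$, join the pairs $a_\alpha$ in $L^2$ one at a time. Just before $a_\beta$ is added, the join is below $b_\beta^*$, and afterwards it is not. We thus obtain $2^n$ strictly increasing steps in $L^2$. One of the two components changes in at least half of them. ∎

## 5 Symmetry, Strong Approximators, and Interpolation

By Theorem 3, consistent and symmetric approximators express the same finite posets. In this section, we determine the cost of passing from the former to the latter, and the cost of avoiding the anomaly.

**Definition 3.** An *interpolation instance* is a pair of CNF formulas $\varphi(Z,X)$ and $\psi(Z,Y)$, over disjoint sets of variables $Z,X,Y$, such that $\varphi\wedge\psi$ is unsatisfiable and the variables of $Z$ occur only positively in $\varphi$. Its *length* counts variables, clauses, and literal occurrences. An *interpolant* is a monotone function $g:\{0,1\}^Z\to\{0,1\}$ such that

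- $g(\zeta)=1$ whenever $\varphi(\zeta,X)$ is satisfiable, and
- $g(\zeta)=0$ whenever $\psi(\zeta,Y)$ is satisfiable.

Every instance has an interpolant, namely $\exists X\varphi$. Note that an interpolant must be a monotone function even when we compute it by an unrestricted circuit.

### 5.1 From approximators to interpolants

Fix an instance of length $\ell$, and regard its variables as atoms. In a pair $(T,P)$, a literal $x$ *holds* if $x\in T$, and $\neg x$ *holds* if $x\notin P$. A CNF is *verified* if each clause contains a literal that holds. It is *falsified* if, in some clause, the complements of all literals hold.

We say that one of $\varphi,\psi$ is *rejected* if it is falsified or the other one is verified. Since $\varphi\wedge\psi$ is unsatisfiable, neither formula is both verified and rejected in a consistent pair. In an exact pair, each formula is either verified or rejected.

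Now allow $\varphi$ and $\psi$ to occur in the rule bodies of a program $\Pi$, where they count as true if verified and as false if rejected. Let $A_\Pi(T,P)_1$ contain the heads of the rules whose body members are all true. Let $A_\Pi(T,P)_2$ contain the heads of the rules with no false body member. By the preceding paragraph, $A_\Pi$ is a general approximator and $A_\Pi^c$ is a consistent approximator. Both have monotone size linear in $\ell$ plus the length of $\Pi$.

**Example 2.** Let $\varphi=(z_1\vee x)\wedge(z_2\vee\neg x)$ and $\psi=\neg z_1\wedge\neg z_2$. Suppose that $z_1,z_2$ are false and $x$ is undefined. Kleene's evaluation leaves $\varphi$ undefined, whereas we reject $\varphi$ because $\psi$ is verified. This sound extra inference is the only departure from the usual symmetric evaluation of rules.

Both programs below contain the rules
$$x\leftarrow\mathbf{not}\,\bar x.\qquad\bar x\leftarrow\mathbf{not}\,x.\qquad(x\in Z\cup X\cup Y)\tag{1}$$
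A *partial assignment* $\rho$ is a set of literals with no complementary pair. We view it as a three-valued interpretation of the atoms in (1), in which $\bar x$ has the value of $\neg x$.

**Proposition 2.** For each instance of length $\ell$ there is a consistent approximator $A$ of monotone size $O(\ell)$ with the following property. If $B$ is a symmetric approximator of (monotone) size $s$, on any finite set of atoms, and $\mathcal S(B)\cong\mathcal S(A)$, then some interpolant has a (monotone) circuit with $O(s^3+\ell s)$ gates.

The idea is to let $B$ assume every literal over $X$ at once. The resulting inconsistent state has all the consequences of every witness for $\varphi$. Symmetry prevents it from having too many.

*Proof.* Let $\Pi_1$ consist of (1) and
$$p\leftarrow\mathbf{not}\,q.\qquad p\leftarrow\varphi.\qquad q\leftarrow\mathbf{not}\,p,\psi.$$
Put $A=A^c_{\Pi_1}$. The operator $A_{\Pi_1}$ is acyclic, with $p,q$ ordered last. So $\mathcal S(A)=\mathcal S(A_{\Pi_1})$ consists of all consistent fixpoints.

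In such a fixpoint, the atoms of (1) represent a partial assignment $\rho$. If $p$ is true then $q$ is false, and if $q$ is false then $p$ is true. If $p$ is false then $q$ is true, and if $q$ is true then $p$ is false. Checking the three remaining combinations shows that the fixpoints are:

- $[\rho,p]$, with $p$ true and $q$ false, for every $\rho$;
- $[\rho,q]$, with $q$ true and $p$ false, for every $\rho$ that verifies $\psi$;
- $[\rho,\mathbf u]$, with $p$ and $q$ undefined, for every $\rho$ that does not reject $\psi$.

In the second case, $p$ is false because $\varphi$ is rejected.

For each literal $\lambda$ over $Z\cup X$, there is a least fixpoint $e_\lambda\in\mathcal S(A)$ in which $\lambda$ holds. It is $[\{\lambda\},\mathbf u]$ if $\{\lambda\}$ does not reject $\psi$, and $[\{\lambda\},p]$ otherwise. Put $e=[\emptyset,p]$.

Let $\theta:\mathcal S(A)\to\mathcal S(B)$ be an isomorphism, and let $B$ have $N$ atoms. For $\zeta\in\{0,1\}^Z$, let $\Lambda(\zeta)$ consist of the variables $z\in Z$ with $\zeta(z)=1$ and of *all* literals over $X$. In the bilattice of $B$, define
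$$j(\zeta)=\bigsqcup_{\lambda\in\Lambda(\zeta)}\theta(e_\lambda),\qquad k(\zeta)=St_B^{2N}(j(\zeta)),\qquad g(\zeta)=1\iff\theta(e)\le_pk(\zeta).$$
Any join $j$ of stable fixpoints satisfies $j\le_pSt_B(j)$. Chains in the bilattice have at most $2N$ strict steps, so $St_B^{2N}(j)$ is the least stable fixpoint above $j$. It may be inconsistent.

The function $g$ is monotone. The pairs $\theta(e_\lambda)$ and $\theta(e)$ are constants that can be built into a circuit. Each bit of $j(\zeta)$ is then a constant or a disjunction of bits of $\zeta$, and $g(\zeta)$ is a conjunction of bits of $k(\zeta)$. Lemma 2.1 gives the stated bound. It remains to show that $g$ is an interpolant.

Suppose that $\varphi(\zeta,\alpha)$ is true. Let $\rho\subseteq\Lambda(\zeta)$ consist of the variables $z$ with $\zeta(z)=1$ and the literals true in $\alpha$. Since $Z$ occurs only positively in $\varphi$, the assignment $\rho$ verifies $\varphi$. Let $k_0$ be the least stable fixpoint of $B$ above all $\theta(e_\lambda)$ with $\lambda\in\rho$. Then $k_0\le_pk(\zeta)$. Also $k_0\le_p\theta([\rho,p])$, so $k_0$ is consistent and equals $\theta(d)$ for some $d\in\mathcal S(A)$.

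As $d$ is above all these $e_\lambda$, every literal of $\rho$ holds in $d$. So $\varphi$ is verified in $d$, and $p$ is true in $d$. Hence $e\le_pd$, which gives $\theta(e)\le_pk_0\le_pk(\zeta)$ and $g(\zeta)=1$.

Suppose instead that $\psi(\zeta,\beta)$ is true. Let $\sigma$ be the set of literals true in $\zeta$ and $\beta$, and put $c=[\sigma,q]$. For each $\lambda\in\Lambda(\zeta)$, the set $\sigma\cup\{\lambda\}$ is a partial assignment that verifies $\psi$. Thus $[\sigma\cup\{\lambda\},q]$ is above both $e_\lambda$ and $c$. By Lemma 4.1, $\theta(e_\lambda)\le_p\theta(c)^*$, and so $j(\zeta)\le_p\theta(c)^*$. Since $B$ is symmetric, $\theta(c)^*$ is a stable fixpoint. Therefore
$$k(\zeta)\le_p\theta(c)^*.$$
But $e$ and $c$ are incompatible, as $p$ is true in one and false in the other. By Lemma 4.1, $\theta(e)\not\le_p\theta(c)^*$. Hence $g(\zeta)=0$. ∎

The next proposition drops symmetry and fixes the atoms instead. The approximator $B$ may have any number of additional stable fixpoints.

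**Proposition 3.** For each instance of length $\ell$ there is a consistent approximator $A'$ of monotone size $O(\ell)$ with the following property. If a general approximator $B$ of (monotone) size $s$ preserves $A'$, then some interpolant has a (monotone) circuit with $O(s^2)$ gates.

*Proof.* Let $\Pi_2$ consist of (1) and
$$x\leftarrow\psi.\qquad\bar x\leftarrow\psi.\quad(x\in X)\qquad\qquad w\leftarrow\psi.$$
Put $A'=A^c_{\Pi_2}$. With $C_2$ taken for $B$, define
$$U(\zeta)=\{z\in Z\mid\zeta(z)=1\}\cup\{x,\bar x\mid x\in X\},\qquad g(\zeta)=1\iff w\notin C_2(U(\zeta)).$$
The function $g$ is monotone, and Lemma 2.1 gives the bound on its circuit.

Suppose that $\varphi(\zeta,\alpha)$ is true, and take $\rho$ as in the previous proof. Let $(T,P)$ represent $\rho$, with $w$ false. For $T'\subseteq T$, the formula $\psi$ is not verified in $(T',P)$, so $A'(T',P)_1=T$. For $P'\in[T,P]$, the formula $\varphi$ is verified in $(T,P')$. So $\psi$ is rejected there, and $A'(T,P')_2=P$. Hence $(T,P)\in\mathcal S(A')\subseteq\mathcal S(B)$. From $T\subseteq U(\zeta)$ we get $C_2(U(\zeta))\subseteq C_2(T)=P$, and so $g(\zeta)=1$.

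Suppose instead that $\psi(\zeta,\beta)$ is true. Let $J$ be the set of atoms of (1) made true by $\zeta$ and $\beta$, and put
$$I=J\cup\{x,\bar x\mid x\in X\}\cup\{w\}.$$
Then $(I,I)$ is a fixpoint of $A'$, so $D_2(I)=I$. We have $J\subseteq A'(\emptyset,I)_1$. As $\psi$ is verified in $(J,I)$, we also have $A'(J,I)_1=I$. So $D_1(I)=I$, and $(I,I)\in\mathcal S(A')\subseteq\mathcal S(B)$. From $U(\zeta)\subseteq I$ we get $w\in I=C_2(I)\subseteq C_2(U(\zeta))$, and so $g(\zeta)=0$. ∎

### 5.2 From interpolants to approximators

We now show that interpolants are all that is needed.

**Proposition 4.** Let $A$ be a consistent approximator of size $s$. There are interpolation instances of length $O(s)$, one for each atom, with the following property. If each has an interpolant computed by a (monotone) circuit with at most $r$ gates, then there is a symmetric approximator $B$ of (monotone) size $O(s(r+1))$ with $B^c=A$.

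*Proof.* For an atom $a$, define a partial Boolean function on pairs by
$$\gamma_a(x)=\begin{cases}[a\in A(x)_1]&\text{if $x$ is consistent,}\\ [a\in A(x^*)_2]&\text{if $x^*$ is consistent.}\end{cases}$$
The cases overlap only on exact pairs, where they agree.

We claim that $\gamma_a(x)\le\gamma_a(y)$ whenever $x\le_py$ lie in its domain. If $x,y$ are both consistent, or $x^*,y^*$ are, this follows from the monotonicity of $A$. Otherwise $x=(T,P)$ and $y=(T',P')$ with $T\subseteq P$ and $P'\subseteq T'$. For $I=T\cup P'$ we have $x\le_p(I,I)\le_py$, and the first two cases give the claim.

Let $Z$ be the set of bits of a pair. Let $\varphi_a$ state that a second block of bits encodes a pair $x$ with $\gamma_a(x)=1$, and that each bit of $x$ implies the corresponding bit of $Z$. Let $\psi_a$ state that $Z$ encodes a pair $y$ with $\gamma_a(y)=0$. With private variables for gates, both are CNFs of length $O(s)$. The variables of $Z$ occur only positively in $\varphi_a$, and by the claim $\varphi_a\wedge\psi_a$ is unsatisfiable. Any interpolant $g_a$ is a monotone total extension of $\gamma_a$.

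Define $B(x)_1=\{a\mid g_a(x)=1\}$ and $B(x)_2=B(x^*)_1$. Then $B$ is $\le_p$-monotone and symmetric, and it agrees with $A$ on consistent pairs. Its output bit $a^+$ is $g_a(x)$, and its output bit $a^-$ is $\neg g_a(x^*)$. Reflection exchanges the bits $b^+$ and $b^-$ of every atom $b$ and negates them. So $\neg g_a(x^*)$ is computed by the De Morgan dual of the circuit for $g_a$, with these inputs exchanged. This introduces no negation gates. ∎

To state the main result, fix one of the two circuit models, and measure all sizes in it. Let $\mathit{Int}(s)$ be the number of gates needed for an interpolant, in the worst case over instances of length at most $s$. In the worst case over consistent approximators $A$ of size at most $s$, let

- $\mathit{Ext}(s)$ be the least size of a symmetric $B$ with $B^c=A$;
- $\mathit{Iso}(s)$ be the least size of a symmetric $B$, on any atoms, with $\mathcal S(B)\cong\mathcal S(A)$;
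- $\mathit{Pres}(s)$ be the least size of a general $B$, on the same atoms, that preserves $A$.

**Theorem 5.** For monotone circuits as well as for unrestricted circuits, there is a constant $c$ such that for all $s\ge1$,
$$\max\{\mathit{Iso}(s),\mathit{Pres}(s)\}\le\mathit{Ext}(s)\le cs\,(\mathit{Int}(cs)+1),$$
$$\mathit{Int}(s)\le cs\,\mathit{Iso}(cs)^3,\qquad\mathit{Int}(s)\le c\,\mathit{Pres}(cs)^2.$$

*Proof.* The first inequality follows from Theorem 1(ii). The others follow from Propositions 4, 2, and 3, in this order. ∎

The worst-case size of a strong extension lies between $\mathit{Pres}$ and $\mathit{Ext}$, so it is characterized in the same way.

## 6 Lower Bounds for Symmetric and Strong Approximators

We use the following result of Alon and Boppana (1987), in the form applied to interpolation by Krajíček (1997). Let $3\le k<k'$ and $k'\sqrt k\le n/(8\log n)$. Then any monotone circuit that accepts the $n$-vertex graphs containing a $k'$-clique and rejects the $k$-colourable ones has $2^{\Omega(\sqrt k)}$ gates.

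**Theorem 6.** There are explicit consistent approximators $A_n$ and $A'_n$ of monotone size $O(n^2\log n)$ such that each of the following is $2^{\Omega((n/\log n)^{1/3})}$:

(i) the monotone size of any symmetric approximator $B$ with $\mathcal S(B)\cong\mathcal S(A_n)$;

(ii) the length of any normal program whose partial stable models, or any argumentation framework whose complete extensions, form a poset isomorphic to $\mathcal S(A_n)$;

(iii) the monotone size of any general approximator that preserves $A'_n$, and in particular of any strong extension of $A'_n$.

On the other hand, a normal program as in (ii) exists, and $\mathcal S(A_n)\cong\mathcal S(\Phi_{\mathcal K})$ for a knowledge base $\mathcal K$ with ontology $\{\neg f\}$ and length polynomial in $n$.

*Proof.* For large $n$, choose $k=\Theta((n/\log n)^{2/3})$ so that the result above applies with $k'=k+1$. Let $Z$ have a variable $z_{uv}$ for each pair of vertices.

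The formula $\varphi$ has a variable $x_v$ for each vertex, the clauses $\neg x_u\vee\neg x_v\vee z_{uv}$, and the clauses of a counting circuit stating that more than $k$ of the $x_v$ are true. The formula $\psi$ gives each vertex one of $k$ colours, written in binary, and states that $z_{uv}$ implies that $u$ and $v$ have different colours. This is an interpolation instance of length $O(n^2\log n)$. Its interpolants accept the graphs with a $(k+1)$-clique and reject the $k$-colourable graphs.

Propositions 2 and 3 give (i) and (iii). Item (ii) follows from (i), since $\Theta_\Pi$ is symmetric and has linear monotone size. The normal program exists by Theorem 3. The knowledge base is obtained by applying Theorem 2 to the general approximator $A_{\Pi_1}$. ∎

In terms of the monotone size $s$ of the given approximator, these bounds are $2^{s^{1/6-o(1)}}$. One may hope to escape them by using arbitrary algorithms in place of inference rules. This is unlikely to succeed.

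**Theorem 7.** Suppose that, for unrestricted circuits, one of $\mathit{Ext}$, $\mathit{Iso}$, $\mathit{Pres}$ is polynomially bounded. Then any two disjoint NP sets can be separated by circuits of polynomial size. In particular, $\mathrm{NP}\cap\mathrm{coNP}\subseteq\mathrm{P/poly}$, and integers can be factored by circuits of polynomial size. Conversely, if $\mathrm{NP}\subseteq\mathrm{P/poly}$, then all three functions are polynomially bounded.

*Proof.* By Theorem 5, the hypothesis implies that $\mathit{Int}$ is polynomially bounded. Let $U,V$ be disjoint NP sets, and fix an input length $m$. For $w\in\{0,1\}^m$, let $\hat w$ be $w$ followed by its bitwise complement. Let $\varphi$ state, with a witness, that $Z\ge\hat w$ for some $w\in U$. Let $\psi$ state, with a witness, that $Z=\hat w$ for some $w\in V$.

Distinct strings $\hat w$ are incomparable, so this is an interpolation instance of polynomial length. If $g$ is an interpolant, then $w\mapsto g(\hat w)$ separates $U$ from $V$ at length $m$. The consequences follow by separating a set in $\mathrm{NP}\cap\mathrm{coNP}$ from its complement, and by recalling that factoring reduces to such a set.

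If $\mathrm{NP}\subseteq\mathrm{P/poly}$, then the interpolant $\exists X\varphi$ has circuits of polynomial size, and Theorem 5 applies. ∎

Thus an unconditional lower bound for unrestricted circuits would prove $\mathrm{NP}\not\subseteq\mathrm{P/poly}$.

## 7 Summary, Related Work and Remarks

We have shown that the three versions of AFT are not interchangeable once size is taken into account. A consistent approximator can always be moved to a whole bilattice at quadratic cost in circuit size, if we give up symmetry and change the atoms, and the operator $\Phi_{\mathcal K}$ suffices for this. If we insist on symmetry, or on keeping the atoms, the worst-case cost is that of interpolation.

The passage from symmetric to consistent approximators is due to Denecker et al. (2004), and the monotonicity argument in Lemma 3.1 adapts one of theirs. In the other direction, the mere existence of symmetric extensions over finite sets of atoms also follows from the representation of ternary functions by Kleene formulas (Mukaidono 1972). Approximators that produce inconsistencies were studied by Bi et al. (2014) and Liu and You (2022). Killen and You (2023) obtain more precise operators for hybrid MKNF by adding complemented copies of the bounds to the lattice, an encoding close to the one in Theorem 2. Vanbesien et al. (2025) extend consistent AFT with finer approximation spaces. We are not aware of an earlier comparison of these kinds of approximators by size.

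The order structure of three-valued fixpoints has been studied in theories of truth (Visser 1989) and in argumentation (Dung 1995). The counting step in Theorem 4 is a lattice version of the fooling set argument for equality (Kushilevitz and Nisan 1997). Work on expressiveness and translations in nonmonotonic reasoning typically fixes the vocabulary, restricts the translation, or uses a complexity assumption (Janhunen 2006; Lifschitz and Razborov 2006; Dvořák and Woltran 2011; Strass 2015). Theorem 6(ii) needs none of these, because it depends only on the isomorphism type of a poset.

Monotone circuit lower bounds have been applied to constraint propagators by Bessiere et al. (2009) and to circuits over Kleene's logic by Ikenmeyer et al. (2019). In both cases a prescribed input-output behaviour is given, whereas Proposition 2 has to recover a circuit from the order alone. The connection between interpolation and $\mathrm{NP}\cap\mathrm{coNP}$ goes back to Mundici (1984), and the connection between disjoint NP pairs and cryptography to Grollmann and Selman (1988).

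Interpolation also gives a positive criterion. Resolution refutations yield monotone interpolants of polynomially related size (Krajíček 1997). So if the instances in Proposition 4 have short resolution refutations, the approximator has a small symmetric extension.

Our lower bounds concern all consistent stable fixpoints together. They do not apply to the well-founded fixpoint alone, for which the doubling of knowledge bases by Alferes et al. (2013) remains available. Also, Theorems 2 and 4 are about the stable fixpoints of $\Phi_{\mathcal K}$. The three-valued MKNF models correspond to those that pass the additional satisfiability test of Liu and You.

Two questions remain. We make no claim that the exponent $1/6$ is optimal, and by Theorem 5 any better bound for interpolation improves it. Finally, the circuit in Lemma 3.1 uses negation, and we do not know whether consistent approximators can be simulated by general ones with polynomial overhead in monotone size.
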